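# WHAT CAN TRAINING EXTRACT FROM RANDOM FEATURES? AN ANCHOR THEOREM FOR DIRECTED AND SYMMETRIC GRAPH FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph filter trained on one draw of random node features can exploit that draw, so lower bounds for fixed predictors do not apply to it. We determine how much the draw is worth. First, consider any network made of a node-wise encoder, linear propagation and a node-wise readout, chosen from $e^L$ candidates after seeing the features. If every feature is resampled, the network's performance can be restored by editing the encodings of $\tilde O(L)$ nodes per propagated channel. Concentration of measure gives only $O(\sqrt{nL})$ on $n$ nodes. The proof rests on a Harnack inequality for random subset sums in abelian groups. Second, for polynomial filters with sign-symmetric encoders, we characterize the model size needed for a given graph and label. Up to logarithms, the degree, the number of classes and a factor of two in the error, it equals a deterministic *anchor number* of the operator. Third, we compare operators. On shallow trees and regular hierarchies, direction saves at most a polylogarithmic factor in model size for every classification label. For depth regression on random trees, it reduces the size from $\Omega(n)$ to $O(\log^2 n)$.

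## 1 INTRODUCTION

To isolate what edge direction contributes to node classification, Anonymous (2027) give each node a random feature vector and train two polynomial filters. DIR-POLY uses the directed walk and SYM-POLY uses its symmetrization. They also prove that, from a marker on the root of a complete binary tree, the symmetric filter needs exponentially larger coefficients to approximate depth.

Those theorems and those experiments concern different objects. The theorems fix the input, or fix the parameters before the features are drawn. The trained filters receive no marker, and their parameters depend on the draw. The authors identify this gap, and they leave parameter count and nonlinear readouts open as well. **For a given graph, operator and label, what can a filter of a given size learn from random features?**

We show that adapting to the draw amounts to marking a few nodes. This turns a comparison of trained models into a deterministic comparison of operators. Our contributions are as follows.

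1. **A repair theorem.** Whatever training gains from a particular draw can be reproduced on a fresh draw by editing a number of nodes nearly linear in the model size (Theorem 1). The graph, feature distribution, encoder and training rule are arbitrary. The readout may be nonlinear, and weight magnitudes enter only logarithmically.
2. **A criterion for when direction helps.** The smallest successful filter has size comparable to the anchor number of its operator (Theorems 2 and 3). The criterion needs a condition on the encoder, and we show that this condition cannot be dropped.
3. **Consequences for hierarchies.** On a tree with $m$ extra edges, symmetrization raises the anchor number of any classification label by at most $2m+1$ (Theorem 4). For depth regression, it can raise the required model size exponentially, at every polynomial degree (Theorem 5).

## 2 RELATED WORK

**Directed filters.** Rossi et al. (2024) and Koke & Cremers (2024) study the expressive power of directed architectures. The closest work is Anonymous (2027), whose filters follow GPR-GNN (Chien et al., 2021). Their root marker is a single anchor in our terminology. Anchor nodes also appear as a design choice in You et al. (2019). Here they describe models that were never given any.

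**Random node features.** Random features increase the power of message passing and make it universal on graphs of fixed size (Sato et al., 2021; Abboud et al., 2021; Gonon et al., 2026). Wang & Zhang (2022) analyze their use in linear spectral models, where the required degree grows with $n$. Nerem et al. (2026) prove limits on the expected output of fixed Lipschitz networks. Our bounds concern parameters chosen after the draw.

**Concentration and sparse correction.** In a product space, most points are within Hamming distance $O(\sqrt{nL})$ of any event of probability $e^{-L}$ (McDiarmid, 1989). Etesami et al. (2020) attain this bound by changing a coordinate whenever doing so increases a conditional expectation by a fixed factor. We use their style of potential argument, with long jumps and a curvature bound that removes the $\sqrt n$. Replacing many small changes by a few large ones goes back to Maurey (Pisier, 1981). Bandeira et al. (2017) ask how many sign flips force a single random sum to a given value.

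**Harnack inequalities.** Lemma 1 is analogous to the inequality of Li & Yau (1986) and its graph version (Bauer et al., 2015), with entropy in place of dimension. Its entropy step is the one in the proof of Chang's inequality by Impagliazzo et al. (2014).

## 3 PRELIMINARIES

**Walks.** The node set is $[n]$ with $n\ge2$. The walk $P$ is the row-normalized adjacency matrix after adding self-loops, and $P_{\rm sym}$ is the same construction on the undirected graph. We write $\deg$ for undirected degree without the loop, and $\|\cdot\|$ for the largest absolute entry. Implied constants are absolute.

**Decoupled networks.** A *decoupled network* of width $w$ consists of an encoder $g$ with values in $\mathbb R^D$, matrices $B_{vi}\in\mathbb R^{w\times D}$, and scores $f_v:\mathbb R^w\to[0,1]$ that are 1-Lipschitz for $\|\cdot\|$. On encodings $z=g(X)=(g(X_i))_{i\le n}$, its performance is
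$$F(z)=\frac1n\sum_v f_v\big((Bz)_v\big),\qquad (Bz)_v=\sum_iB_{vi}z_i .$$
The score $f_v$ combines the readout, the label of $v$ and the loss. The network has *range* $R\ge2$ if $\|B_{vi}g(x)\|\le R$ for all $v,i,x$. A larger Lipschitz constant can be absorbed into $R$. The definition covers polynomial filters in any basis, bidirectional filters, and SIGN (Frasca et al., 2020).

**Model size.** A *class of size $L$* is a set of at most $e^L$ networks. It may depend on the graph and labels, but not on the features. An architecture with $p$ parameters of $b$ bits has size at most $pb$. Training is any rule that selects a member after seeing the features and labels.

## 4 THE REPAIR THEOREM

### 4.1 A few edits replace the draw

**Theorem 1 (Sparse repair).** *Let $X_1,\dots,X_n$ be independent, and let $X'$ be an independent copy of $X$. Fix a class of decoupled networks of size $L$, width $w$ and range $R$. Let $\delta\in(0,1)$ and $t\ge1$. With probability at least $1-e^{-t}$, every network in the class admits an edit $u$ such that*
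$$F\big(g(X')+u\big)\ \ge\ F\big(g(X)\big)-\delta$$
*and $u_i\ne0$ for at most*
$$s=O\Big(\frac{(L+t)\,w\,\log(nR/\delta)\,\log n}{\delta^2}\Big)$$
*nodes. Moreover, $u_i=k_i\,(g(X_i)-g(X_i'))$ for integers $|k_i|\le n^2$.*

*Proof sketch.* Given the two features drawn at each node, one fair bit per node decides which belongs to $X'$. We reveal these bits while tracking an exponential moment of $F$, and we edit a node whenever that noticeably raises the moment. By Lemma 1 below, the moment has little downward curvature in most coordinates. When no edit helps, some coordinate therefore has a very small slope and can be revealed at almost no cost. The full proof is in Appendix A. □

**Sharpness.** The linear dependence on $L$ is necessary. Take $L$ equal disjoint cliques with binary labels, and $3^L$ Gaussian features per node. Let network $j$ predict the sign of the clique mean of feature $j$. Some network is typically perfect on $X$. On $X'$ it fails on about half the cliques, and each needs its own edit.

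Edits must also be allowed to be large. If every node thresholds the mean of $n$ random signs, bounded edits typically require $\Omega(\sqrt n)$ nodes to change the prediction.

### 4.2 A Harnack inequality for subset sums

**Lemma 1.** *Let $a_1,\dots,a_m$ be elements of an abelian group whose subset sums take at most $Q$ values. Let $p$ be the mass function of $\sum_i\sigma_ia_i$ for uniform $\sigma\in\{0,1\}^m$. Let $p_{-i}$ be the mass function with term $i$ omitted, and put $\Delta_i(y)=p_{-i}(y-a_i)-p_{-i}(y)$. For every $y$ there are numbers $e_i(y)\ge0$ such that*
$$p(y-ka_i)\ \ge\ p(y)+k\Delta_i(y)-80k^2e_i(y)\quad\text{for all }i\text{ and all }k\in\mathbb Z,$$
$$\sum_ie_i(y)\le16\,p(y)\log\frac{Q}{p(y)} .$$

The last expression is read as $0$ when $p(y)=0$. The bound on the total curvature does not depend on the number of summands.

## 5 CHARACTERIZING WHEN DIRECTION HELPS

From now on the features are i.i.d. standard Gaussian vectors and $M$ is row-stochastic. We take $K,L\ge1$ and write $\Lambda=\log(nKR/\delta)$.

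**Krylov networks.** A *Krylov network* of degree $K$ and range $R$, for $C$ classes, outputs the logits
$$Y=\sum_{k=0}^KM^kg_k(X)\in\mathbb R^{n\times C},\qquad \|g_k\|\le R .$$
Its encoder is $g=(g_0,\dots,g_K)$, with any bias included in $g_0$. It is a decoupled network of width $C$ and range $(K+1)R$. DIR-POLY and SYM-POLY take $g_k=\gamma_k\,\mathrm{MLP}$. The linear probe of Anonymous (2027) takes $g_k$ affine.

An encoder is *balanced* if $g(X_1)-\mathbb Eg(X_1)$ has the same law as its negative. Examples are the probe, with features clipped symmetrically, and any odd network plus an output bias.

**Anchored filters.** An *anchored filter* uses no features. It outputs
$$Y=\mathbf 1\theta^\top+\sum_{k=0}^KM^ku_k ,$$
where each $u_k\in\mathbb R^{n\times C}$ vanishes outside the rows of a set $S$ of *anchors*. Its range is a bound on the entries of $\theta$ and the $u_k$.

The *error* of $Y$ is the fraction of nodes whose correct logit does not lead by at least $1$. At a given degree, range and error, the *anchor number* of $M$ is the least possible $|S|$. A class *reaches* error $\varepsilon$ if, with probability at least $1/2$, some member has error at most $\varepsilon$.

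**Theorem 2 (Anchor criterion).** (A) *Suppose that a class of Krylov networks of size $L$, degree $K$ and range $R$ reaches error $\varepsilon$. Assume either that*

- *(a) its encoders are balanced, or*
- *(b) $C=2$ and some permutation commuting with $M$ exchanges the two classes.*

*Then some anchored filter of degree $K$ and range $O(n^2KR)$, with $O(LC\Lambda^2/\delta^2)$ anchors, has error at most $2\varepsilon+\delta$.*

(B) *Conversely, suppose that an anchored filter with $s\ge1$ anchors, degree $K$ and range $R$ has error $\varepsilon$. Then a class of size $O(sKC\log(nKR))$ and range $O(R)$ contains a member of error at most $\varepsilon$ with probability $1-O(1/n)$. The class depends only on $n,s,K,C,R$. Its encoders are balanced ReLU networks with one hidden layer.*

*Proof sketch.* (A) Repair a typical input and its reflection, then average them. The dense random parts cancel. (B) A narrow bump function recognizes an anchor by its feature value. □

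Within these factors, **direction reduces the required model size exactly when it reduces the anchor number**. Case (b) allows arbitrary encoders and covers binary labels that an undirected symmetry reverses. For such labels, the lower bound of Anonymous (2027) applies only to parameters fixed in advance.

The criterion also gives a bound on the number of labels. By Hoeffding's inequality and a union bound, minimizing the error on $O(L/\delta^2)$ random nodes finds, with probability $0.99$, a member within $\delta$ of the best.

**Unbalanced encoders.** The *crest factor* of $g$ is the least $\rho\ge1$ such that every linear functional of $g(x)$ stays within $\rho$ standard deviations of its mean, for all $x$.

**Theorem 3 (General encoders).** *Let the losses $\ell_v:\mathbb R^C\to[0,\infty)$ be convex and $O(1)$-Lipschitz. Consider a class of Krylov networks of size $L$, degree $K$ and range $R$, whose encoders take finitely many values and have crest factor at most $\rho$. Suppose that, with probability at least $1/2$, some member has mean loss at most $\varepsilon\le1$. Then some anchored filter of degree $K$ and range $O(n^2KR)$, with $LC\cdot\mathrm{poly}(\rho,\Lambda,1/\delta)$ anchors, satisfies*
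$$\frac1n\sum_v\min\{1,\ell_v(Y_v)\}\le\varepsilon+\delta .$$

This covers finite-precision MLPs trained with cross-entropy or hinge loss.

**The hypotheses are needed.** Take $m$ inward-pointing stars and $m$ cliques, each on $m^2$ nodes, and label nodes by component type. An anchored filter has the same logits on all components without anchors, so its error is at least $\frac12-\frac{|S|}{2m}$.

The filter $2P^2-P$ returns the hub's input on each star and the mean input on each clique. Let the encoder be the indicator of an event of probability $1/(4m)$. With probability at least $\frac34-o(1)$, every hub is off and every clique contains a node that is on. One network of polynomial range then has error $0$. Thus Theorem 3 must depend polynomially on $\rho$.

On the same graph, a uniform $\pm1$ encoder with threshold $\frac12$ gives error $\frac14+o(1)$. Thus the factor $2$ in Theorem 2 is optimal.

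## 6 DIRECTION ON HIERARCHIES

### 6.1 Classification

A *regular hierarchy* of height $H\ge1$ has levels $d(v)\in\{0,\dots,H\}$ and root set $\mathcal R=d^{-1}(0)$, subject to three conditions:

- Every edge goes from some level $j$ to level $j-1$.
- Out-degrees depend only on the level and are positive outside $\mathcal R$.
- The product of $\deg+1$ over the non-root nodes of a directed path from $v$ to $\mathcal R$ depends only on $v$.

Every rooted tree is a regular hierarchy. The third condition also holds whenever degrees depend only on the level, as in the Boolean lattice.

**Theorem 4 (Symmetrization costs few anchors).** *Let $G$ differ from a regular hierarchy in $m$ edges, and fix any labels. Suppose that an anchored filter in $P$ has $s$ anchors, degree $K$, range $R$ and error $\varepsilon$. Then an anchored filter in $P_{\rm sym}$ with at most $s+|\mathcal R|+2m$ anchors, degree $H$ and range $(nKR)^{O(H)}$ has error at most $\varepsilon$.*

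*Consequently, suppose that a directed class of size $L$, degree $K$ and range $R$, with balanced encoders, reaches error $\varepsilon$. Then a symmetric class of size*
$$O\big((LC\Lambda^2/\delta^2+|\mathcal R|+m)\,H^2C\Lambda\big)$$
*contains a member of error at most $2\varepsilon+\delta$ with probability $1-O(1/n)$.*

*Proof sketch.* The strict upward walk is a limit of rescaled diagonal conjugates of $P_{\rm sym}$. This is the imaginary gauge transformation of Hatano & Nelson (1996). One diagonal factor is absorbed into the anchor values. The other multiplies each node's logits by a positive number, which preserves its prediction. □

The reduction to anchors is what makes this argument possible. An encoder does not know a node's level, so it cannot apply the diagonal factor to dense features.

The term of order $m$ is necessary. Start from an inward-pointing star with leaves $x_1,x_1',\dots,x_m,x_m'$, and add the edges $x_j\to x_j'$. The vector $Pe_{\rm root}$ equals $1/3$ at each $x_j$ and $1/2$ at each $x_j'$, so one anchor separates the two types. A symmetric filter gives $x_j$ and $x_j'$ equal logits unless one of them is an anchor.

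### 6.2 Regression

Rescaling nodes preserves classes but changes real-valued outputs. For regression, direction can therefore matter much more.

Define a *fork* as the following rooted tree on 12 nodes. Its root has two children, a leaf and a node $x$. The only child of $x$ is $x'$. The node $x'$ has four children, each with a single leaf child.

**Theorem 5 (Size separation for depth).** *Let a rooted tree of height $H$ have $m$ nodes whose descendant subtrees are forks. Take $C=1$.*

(i) *A directed class of size $O(H^2+\log n)$, counting its coefficients, contains a member that outputs depth exactly with probability $1-O(1/n)$.*

(ii) *Consider any class of Krylov networks in $P_{\rm sym}$ of size at most $m/100$, with arbitrary encoders, degrees and ranges. With probability at least $1-e^{-m/200}$, every member misses depth by at least $3/4$ on at least $m/14$ nodes.*

In a random recursive tree, each new node attaches to a uniformly chosen earlier node. With high probability its height is $O(\log n)$ (Pittel, 1994), and each fixed rooted tree occurs as a descendant subtree $\Omega(n)$ times (Aldous, 1991). The separation is then $O(\log^2n)$ against $\Omega(n)$, for trained models and in every polynomial basis. The use of a recurring subtree as a spectral obstruction follows Schwenk (1973).

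## 7 LIMITATIONS

(i) *Architecture.* Theorem 1 allows no nonlinearity between propagation steps, and Theorems 2–5 assume a linear readout. (ii) *Computation.* We give no efficient algorithm for the anchor number and no guarantee for gradient descent. (iii) *Weights.* The symmetric model in Theorem 4 uses a separate polynomial for each anchor, with weights exponential in $H$. It is consistent with the coefficient lower bound of Anonymous (2027), and it does not predict equal accuracy for two filters trained at the same small size.

## 8 CONCLUSION

For decoupled networks, adapting $L$ bits of parameters to random features is worth at most about $L$ edited nodes per channel. For polynomial filters with balanced encoders, this makes the value of direction a property of the graph and label alone. On shallow hierarchies with few roots and few extra edges, that value is at most a polylogarithmic factor in model size for classification. For regression it can be exponential.

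## A PROOFS

### A.1 Lemma 1 (Harnack inequality)

If $p(y)=0$, then every $\Delta_i(y)=0$ and we take $e_i(y)=0$. Assume $p(y)>0$.

*Step 1: an inequality for sequences.* Let $k\ge1$, and let $\alpha_0,\dots,\alpha_k$ and $\alpha'_0,\dots,\alpha'_{k-1}$ be nonnegative. For $0\le j<k$ put
$$x_{2j}=\sqrt{\alpha_j\alpha'_j},\qquad x_{2j+1}=\sqrt{\alpha_{j+1}\alpha'_j},$$
and let $V=\sum_{l=0}^{2k-2}|x_{l+1}-x_l|$. We claim that
$$\alpha_k\alpha_0'-x_0^2-\sum_{j<k}\big(x_{2j+1}^2-x_{2j}^2\big)\ \ge\ -10V^2. \tag{1}$$

Every $x_l$ lies within $V$ of $x_0$. If $x_0\le2V$, then $x_0^2\le4V^2$ and the sum is at most $6V^2$, which proves (1).

If $x_0>2V$, every $x_l$ exceeds $x_0/2$, and
$$\alpha_k\alpha'_0=x_0^2\prod_j\Big(\frac{x_{2j+1}}{x_{2j}}\Big)^2\ge x_0^2\Big(1+2\sum_j\log\frac{x_{2j+1}}{x_{2j}}\Big).$$
The left side of (1) is then at least $\sum_j[\psi(x_{2j+1})-\psi(x_{2j})]$, where $\psi(x)=2x_0^2\log x-x^2$. On $[x_0-V,x_0+V]$ we have $|\psi'(x)|=2|x_0-x|(1+x_0/x)\le6V$. This proves (1) in the second case.

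*Step 2: splitting the sum.* Fix $i$ and write $a=a_i$, $r(k)=p_{-i}(y-ka)$ and $\Delta=r(1)-r(0)=\Delta_i(y)$. Partition the other indices into two sets, whose random sums have mass functions $p_1$ and $p_2$. Define
$$\mathcal E_1=\sum_\tau p_2(y-\tau)\Big(\sqrt{p_1(\tau-a)}-\sqrt{p_1(\tau)}\Big)^2 .$$
Define $\mathcal E_2$ by exchanging $p_1$ and $p_2$, and put $\mathcal E=\mathcal E_1+\mathcal E_2$.

For each group element $\tau$, apply (1) with $\alpha_j=p_1(\tau-ja)$ and $\alpha'_j=p_2(y-\tau+ja)$. Changes of the summation variable give
$$\sum_\tau\alpha_l\alpha'_j=r(l-j),\qquad\sum_\tau(x_{2j+1}-x_{2j})^2=\mathcal E_1,\qquad\sum_\tau(x_{2j+2}-x_{2j+1})^2=\mathcal E_2 .$$
By Cauchy–Schwarz, $\sum_\tau V^2\le2k^2\mathcal E$. Summing (1) over $\tau$ therefore yields
$$r(k)\ge r(0)+k\Delta-20k^2\mathcal E\qquad(k\ge1).$$

Replacing $(y,a)$ by $(y-a,-a)$ leaves $\mathcal E$ unchanged and replaces $r(k)$ by $r(1-k)$. So for every integer $k$,
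$$r(k)\ge r(0)+k\Delta-20\max\{k,1-k\}^2\mathcal E .$$
Now $p(y-ka)=\frac12(r(k)+r(k+1))$, and $(|k|+1)^2\le4k^2$ for $k\neq0$. Hence, for all integers $k$,
$$p(y-ka)\ge p(y)+k\Delta-80k^2\mathcal E .$$
Let $e_i(y)$ be the average of $\mathcal E$ over all ordered partitions. The first assertion follows.

*Step 3: entropy.* For $i\in J\subseteq[m]$, let $\mathcal E_1(i,J)$ correspond to the partition $(J\setminus i,\,J^c)$. By symmetry, for a uniformly random subset $J$,
$$\sum_ie_i(y)=4\,\mathbb E_J\sum_{i\in J}\mathcal E_1(i,J).$$

Fix $J$, and let $p_J$ be the mass function of the sum over $J$. For $\tau$ in its support, let $\theta_i$ be the probability that $\sigma_i=1$ given that this sum equals $\tau$. Then $p_1(\tau-a_i)=2\theta_ip_J(\tau)$ and $p_1(\tau)=2(1-\theta_i)p_J(\tau)$. With $h$ the binary entropy in nats, Pinsker's inequality gives
$$\Big(\sqrt{p_1(\tau-a_i)}-\sqrt{p_1(\tau)}\Big)^2\le2p_J(\tau)(2\theta_i-1)^2\le4p_J(\tau)\big(\log2-h(\theta_i)\big).$$
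The conditioned bits are uniform on $2^{|J|}p_J(\tau)$ points. By subadditivity of entropy, $\sum_{i\in J}(\log2-h(\theta_i))\le\log(1/p_J(\tau))$.

Finally, $\omega(\tau)=p_J(\tau)p_{J^c}(y-\tau)/p(y)$ is a distribution on at most $Q$ points, and $p_J(\tau)\ge\omega(\tau)p(y)$. Therefore
$$\sum_{i\in J}\mathcal E_1(i,J)\le4p(y)\sum_\tau\omega(\tau)\log\frac1{\omega(\tau)p(y)}\le4p(y)\log\frac Q{p(y)} .\qquad\square$$

### A.2 Repair on the cube

Let $\Gamma$ be an abelian group and let $a_1,\dots,a_n\in\Gamma^n$. Suppose that in each coordinate their subset sums take at most $e^b$ values, where $b\ge1$. Let $\Phi(x)=\frac1n\sum_vf_v(x_v)$ for arbitrary functions $f_v:\Gamma\to[0,1]$. For $\lambda\ge1$ and $I\subseteq[n]$, define
$$Z_I(x)=\mathbb E_\sigma\exp\Big(\lambda\Phi\big(x+\textstyle\sum_{i\in I}\sigma_ia_i\big)-\lambda\Big)\in[e^{-\lambda},1].$$
For $i\in I$, define the slope $\beta_i$ by
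$$Z_{I\setminus i}(x+\sigma_ia_i)=Z_I(x)\big(1+(2\sigma_i-1)\beta_i\big),\qquad\sigma_i\in\{0,1\}.$$

**Lemma 2.** *For every $I$ and $x$ there are $\kappa_i\ge0$ with $\sum_{i\in I}\kappa_i\le A:=104\,b\lambda$ such that*
$$Z_I(x+ka_i)\ge Z_I(x)\,(1+2k\beta_i-80k^2\kappa_i)\qquad(i\in I,\ k\in\mathbb Z).$$

*Proof.* Let $T=(v_1,\dots,v_N)$ be a list of $N\sim\mathrm{Poisson}(\lambda)$ independent uniform nodes. Then $e^{\lambda\Phi(x)-\lambda}=\mathbb E_T\prod_jf_{v_j}(x_{v_j})$. Let $a_{i,T}\in\Gamma^N$ be the restriction of $a_i$ to $T$. Let $p_T$ be the mass function of $\sum_{i\in I}\sigma_ia_{i,T}$, and put $h_T(y)=\prod_jf_{v_j}(x_{v_j}+y_j)$. Then
$$Z_I(x+ka_i)=\mathbb E_T\sum_yh_T(y)\,p_T(y-ka_{i,T}).$$

Apply Lemma 1 to $p_T$ with $Q=e^{bN}$. The terms $\Delta_i$ average to $Z_{I\setminus i}(x+a_i)-Z_{I\setminus i}(x)=2\beta_iZ_I(x)$. The stated inequality thus holds with
$$\kappa_i=Z_I(x)^{-1}\,\mathbb E_T\sum_yh_T(y)\,e_{i,T}(y).$$

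Let $\mu$ be the law of $(T,y)$ with $y\sim p_T$. Let $\nu$ have density $h_T(y)/Z_I(x)\le e^\lambda$ with respect to $\mu$. By Lemma 1,
$$\sum_i\kappa_i\le16\,\mathbb E_\nu\big[bN+\log(1/p_T(y))\big].$$
Jensen's inequality gives $\mathbb E_\nu W\le\lambda+\log\mathbb E_\mu e^W$. For $W=N$ this yields $\mathbb E_\nu N\le e\lambda$. For $W=\log(1/p_T(y))-bN$ we have $\mathbb E_\mu e^W\le1$, so $\mathbb E_\nu W\le\lambda$. Hence $\sum_i\kappa_i\le16(2eb+1)\lambda\le A$. □

**Lemma 3.** *Let $\delta\in(0,1)$, $\lambda\ge1/\delta$ and $\varphi=\lambda^{-1}\log\mathbb E\,e^{\lambda\Phi(\sum_i\sigma_ia_i)}$. With probability at least $1-2e^{-\delta\lambda/4}$ over $\sigma$, there is $k\in\mathbb Z^n$ with at most $s=O(b\lambda\log n/\delta)$ nonzero entries such that $\sum_i|k_i|\le s\sqrt n$ and*
$$\Phi\Big(\sum_i(\sigma_i+k_i)a_i\Big)\ge\varphi-2\delta .$$

*Proof.* Put $\gamma=10^{-7}\delta/(b\log n)$. Start from $x=0$ and $I=[n]$, where $\log Z_I(x)=\lambda\varphi-\lambda$. While $|I|\ge A/\gamma$, perform one of two moves.

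- *Jump.* If some $i\in I$ and integer $|j|\le\sqrt n$ satisfy $Z_I(x+ja_i)>(1+\gamma)Z_I(x)$, replace $x$ by $x+ja_i$.
- *Reveal.* Otherwise, choose $i\in I$ with $\kappa_i\le A/|I|$. Read $\sigma_i$, replace $x$ by $x+\sigma_ia_i$, and remove $i$ from $I$.

The procedure terminates because $Z_I(x)\in[e^{-\lambda},1]$. Its choices depend only on bits already read.

*Cost of revealing.* At a reveal, let $j=\lfloor\sqrt{\gamma|I|/A}\rfloor\in[1,\sqrt n]$. Neither $j$ nor $-j$ gives a jump, so Lemma 2 implies $2j|\beta_i|\le\gamma+80j^2\kappa_i\le81\gamma$. Since $2j\ge\sqrt{\gamma|I|/A}$,
$$\beta_i^2\le81^2\gamma A/|I| .$$
Each of these bounds is at most $1/4$. Their sum over all reveals is at most $81^2\gamma A\log n\le\delta\lambda/2$.

By Azuma's inequality, $\sum(2\sigma_i-1)\beta_i\ge-\delta\lambda/2$ except with probability $e^{-\delta\lambda/4}$. Assume this event. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, the reveals lower $\log Z_I(x)$ by at most $\delta\lambda$ in total.

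*Number of jumps.* Each jump raises $\log Z_I(x)$ by at least $\gamma/2$. That quantity starts at or above $-\lambda$ and ends at or below $0$. There are therefore at most $4\lambda/\gamma$ jumps.

*The remaining bits.* At termination, $m<A/\gamma$ bits are unread, and they are conditionally uniform. Let $Z$ be the final value of $Z_I(x)$. The completions with $e^{\lambda\Phi-\lambda}\ge Z/2$ have measure at least $Z/2\ge e^{-\lambda}/2$.

A uniform point of $\{0,1\}^m$ lies within Hamming distance $\sqrt{m/2}\,(\sqrt{\log(1/\alpha)}+\sqrt t)$ of any set of measure $\alpha$, except with probability $e^{-t}$ (McDiarmid, 1989). Take $t=\lambda$. Then $O(\sqrt{A\lambda/\gamma})$ flips reach such a completion, and this is $O(\lambda/\gamma)$ because $b\le1/\gamma$.

Let $k$ collect the jumps and flips. The resulting value of $\Phi$ is at least $\varphi-\delta-(\log2)/\lambda\ge\varphi-2\delta$. □

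### A.3 Theorem 1 (sparse repair)

Draw independent copies $X^0,X^1$ of the features and uniform bits $\sigma$. Setting $X'_i=X_i^{\sigma_i}$ and $X_i=X_i^{1-\sigma_i}$ gives $(X,X')$ the required law. Condition on $X^0,X^1$ and fix a network. Write $z^0=g(X^0)$ and $\xi_i=g(X_i^1)-g(X_i^0)$.

Let $(a_i)_v$ be $B_{vi}\xi_i$ rounded toward zero on the grid of mesh $\delta/(2n^2)$. At each node the subset sums take at most $(8n^3R/\delta+1)^w$ values, so we may take $b=O(w\log(nR/\delta))$. Define $\Phi$ from the scores $y\mapsto f_v((Bz^0)_v+y)$. By the Lipschitz condition,
$$\Big|\Phi\Big(\sum_ic_ia_i\Big)-F\big((z_i^0+c_i\xi_i)_i\big)\Big|\le\delta\quad\text{whenever }\sum_i|c_i|\le2n^2. \tag{2}$$

Apply Lemma 3 with $\lambda=4(L+t+2)/\delta$. If its bound $s$ exceeds $n$, the edit $u=g(X)-g(X')$ proves the theorem. Otherwise (2) applies to $c=\sigma+k$, and the edit $u_i=k_i\xi_i$ satisfies $F(g(X')+u)\ge\varphi-3\delta$.

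By Markov's inequality, $\Phi(\sum_i(1-\sigma_i)a_i)\le\varphi+\delta$ except with probability $e^{-\delta\lambda}$. By (2), this gives $F(g(X))\le\varphi+2\delta$.

The total failure probability is at most $3e^{-L-t-2}\le e^{-L-t}$. Take a union bound over the class and replace $\delta$ by $\delta/5$. □

### A.4 Theorem 2 (anchor criterion)

We first record a consequence of Theorem 1. Suppose that, with probability at least $1/2$, some member of a class of size $L$ has $F\ge a$. Then one fixed member has $F\ge a$ with probability at least $e^{-L}/2$. Apply Theorem 1 to that member alone, with tolerance $\delta'$ and $t=L+\log(4r)$, where $r\ge1$.

Call $z$ *repairable* if $F(z+u)\ge a-\delta'$ for some $u$ that has the sparsity given by the theorem and satisfies $\|u\|\le2n^2\sup\|g\|$. Since $X$ and $X'$ are independent,
$$\Pr[g(X')\text{ is not repairable}]\le2e^{L-t}=\frac1{2r}. \tag{3}$$
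Hence any $r$ inputs with the law of $g(X')$, however coupled, are simultaneously repairable with positive probability.

*(A)* Multiply all encoders by $3$. Let the margin at $v$ be the correct logit minus the largest other logit. Let $f_v$ be $(\text{margin}-1)/2$ clipped to $[0,1]$, which is 1-Lipschitz. Error at most $\varepsilon$ before scaling implies $F\ge1-\varepsilon$ afterwards, and the error is always at most $1-F$. Use (3) with $r=2$ and $\delta'=\delta/2$. Each repair changes $O(LC\Lambda^2/\delta^2)$ nodes and yields error at most $\varepsilon+\delta/2$.

In case (a), let $\bar z$ be the constant input $\mathbb Eg(X)$. Choose $z$ such that $z$ and $2\bar z-z$ have repairs $u$ and $u'$. The average of the repaired inputs is $\bar z+(u+u')/2$. Since $M\mathbf 1=\mathbf 1$, it defines an anchored filter of range $O(n^2KR)$. The margin is concave in the logits, so this filter is correct wherever both repaired outputs are. Its error is at most $2\varepsilon+\delta$.

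In case (b), let $\Pi$ be the permutation matrix. Choose $z$ such that $z$ and $\Pi^{-1}z$ have repairs $u$ and $u'$. Because $\Pi$ exchanges the classes, the logits
$$-\Pi B(\Pi^{-1}z+u')=-B(z+\Pi u')$$
also have error at most $\varepsilon+\delta/2$. Their average with $B(z+u)$ is the anchored filter $B(u-\Pi u')/2$, whose error is at most $2\varepsilon+\delta$.

*(B)* Double $\theta$ and the $u_k$, and round their entries to multiples of $1/(2K+4)$. Rounding changes each logit by at most $1/2$, so the error does not increase.

Let $x_i$ be the first coordinate of $X_i$. With probability $1-O(1/n)$, the $2n$ numbers $\pm x_i$ lie in $[-n,n]$ and are pairwise at least $n^{-3}$ apart. For each anchor $a$, round $x_a$ to the grid of mesh $n^{-3}/10$. Let $T_a$ be the trapezoid that equals $1$ within $n^{-3}/10$ of that grid point and $0$ beyond distance $n^{-3}/5$. It is a combination of four ReLUs. Set
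$$g_k(x)=\theta\,\mathbf 1_{k=0}+\sum_{a\in S}\big(T_a(x)-T_a(-x)\big)\,u_k(a),$$
where $u_k(a)$ is row $a$ of $u_k$.

This encoder is a constant plus an odd function, so it is balanced. It reproduces the rounded filter. Its trapezoids have disjoint supports, so its range is $O(R)$. There are $\exp(O(sKC\log(nKR)))$ encoders of this form. □

### A.5 Theorem 3 (general encoders)

After rescaling the logits by a constant, we may assume that the losses are 1-Lipschitz. Fix a member that has mean loss at most $\varepsilon$ with probability at least $e^{-L}/2$.

*Step 1: copies whose average is nearly constant.* Whiten $g(X_1)$ on its affine span. This gives $\zeta\in\mathbb R^d$ with law $\mu$, mean $0$, identity covariance and Euclidean norm $|\zeta|\le\rho$. In particular, $d\le\rho^2$. For $|e|\le1/\rho$, the measure $\mu_e=(1-\langle e,\zeta\rangle)\mu$ is a probability law with mean $-e$.

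Put $m=\lceil4\rho^4\rceil$. We couple $m$ copies of $\mu_e$ by the Shapley–Folkman argument (Starr, 1969). Consider the polytope of $m$-tuples of laws on the support of $\mu$ whose means sum to $-me$. It is defined by nonnegativity and $m+d$ equations. At a vertex, all but at most $d$ of the laws are therefore point masses. Write $(\mu_e,\dots,\mu_e)$ as a mixture of vertices, draw a vertex, and sample from its laws. Each sample has law $\mu_e$, and the average of the samples is always within $2d\rho/m\le1/(2\rho)$ of $-e$.

Start from $e_0=0$. Given $e_j$, draw such a batch for $\mu_{e_j}$, call its average $\bar\zeta_j$, and set $e_{j+1}=2(\bar\zeta_j+e_j)$. Then $|e_{j+1}|\le1/\rho$ and $\mathbb Ee_{j+1}=0$. Since $\mu_e$ is affine in $e$, every sample has unconditional law $\mu$. Moreover,
$$\sum_{j<J}2^{-j}\bar\zeta_j=2^{-J}e_J .$$

Undo the whitening and repeat independently at every node. We obtain $r=mJ$ inputs, each distributed as $g(X)$. A fixed convex combination of them is entrywise within $2^{-J}R$ of the constant $\bar z=\mathbb Eg(X)$. Choose $J=O(\Lambda)$ so that $(K+1)2^{-J}R\le\delta/4$.

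*Step 2: repair and average.* Put $\tau=4r/\delta$ and $f_v=1-\min\{\ell_v,\tau\}/\tau$. By (3) with $\delta'=\delta/(4\tau)$, there is an outcome in which all $r$ inputs can be repaired so that the mean of $\min\{\ell_v,\tau\}$ is at most $\varepsilon+\delta/4\le2$.

By Markov's inequality, at most a fraction $2r/\tau=\delta/2$ of the nodes have loss above $\tau$ in some repaired copy. At the other nodes the cap is inactive and convexity applies. The convex combination of the repaired outputs thus has mean $\min\{1,\ell_v\}$ at most $\varepsilon+3\delta/4$.

Replacing its dense input by $\bar z$ costs at most $\delta/4$ and leaves an anchored filter. The number of anchors is at most $r$ times the sparsity of one repair, which is $LC\cdot\mathrm{poly}(\rho,\Lambda,1/\delta)$. □

### A.6 Theorem 4 (symmetrization)

Let $P_0$ and $P_{\rm sym,0}$ be the walks of the regular hierarchy. Let $J$ be the set of endpoints of the $m$ changed edges, so $|J|\le2m$.

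*Step 1: changed edges.* Suppose that stochastic matrices $M$ and $M'$ agree outside the rows in $J$. Then
$$M^ku=M'^ku+\sum_{j<k}M'^j(M-M')M^{k-1-j}u ,$$
and every vector in the image of $M-M'$ is supported on $J$. An anchored filter of degree $K$ in $M$ is therefore one in $M'$, after adding $J$ to the anchors and multiplying the range by $2K+1$. We use this now to pass from $P$ to $P_0$, and at the end to pass from $P_{\rm sym,0}$ to $P_{\rm sym}$.

*Step 2: self-loops and bias.* Let $d^+$ denote out-degree in the hierarchy. Let $U$ average over parents, with zero rows at the roots. Then $P_0=\Theta+(I-\Theta)U$, where $\Theta=\mathrm{diag}(1/(d^++1))$ is constant on levels.

The vector $U^je_a$ is supported on level $d(a)+j$. Induction on $k$ gives $P_0^ke_a=\sum_{j\le H}c_jU^je_a$ with $c_j\in[0,1]$, since each step replaces $c_j$ by a convex combination of $c_j$ and $c_{j-1}$. Also, $\mathbf 1=\sum_{j\le H}U^j\mathbf 1_{\mathcal R}$. The logits can therefore be written as
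$$Y=\sum_{j\le H}U^ju'_j ,$$
where each $u_j'$ is supported on $S\cup J\cup\mathcal R$ and $\|u'_j\|\le R_1=O(K^2R)$.

*Step 3: conjugation.* Let $W(v)$ be the product of $d^+/(\deg+1)$ over the non-root nodes of a directed path from $v$ to $\mathcal R$. It is well defined, and $n^{-H}\le W(v)\le1$. Put
$$\eta=\frac1{8H(H+1)R_1},\qquad D=\mathrm{diag}\big(\eta^{d(v)}W(v)\big),\qquad N=\eta D^{-1}P_{\rm sym,0}D .$$
If $x$ is a parent of $v$, then $N_{vx}=1/d^+(v)=U_{vx}$. If $x=v$ or $x$ is a child of $v$, then $D_{xx}\le D_{vv}$. So the rows of $N-U$ have absolute sum at most $\eta$. For $j\le H$, the rows of $N^j-U^j$ have absolute sum at most $(1+\eta)^j-1\le2H\eta$.

It follows that $Y'=\sum_jN^ju'_j$ satisfies $\|Y'-Y\|\le1/4$. Its margin is at least $1/2$ wherever that of $Y$ is at least $1$. Finally,
$$DY'=\sum_{j\le H}P_{\rm sym,0}^{\,j}\big(\eta^jDu'_j\big)$$
is an anchored filter with the same anchors. Multiplying it by $2(n/\eta)^H$ restores margin $1$ at those nodes, with range $(nKR)^{O(H)}$. Step 1 converts it into a filter in $P_{\rm sym}$.

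For the second assertion, apply Theorem 2(A), then the first assertion, then Theorem 2(B). □

### A.7 Theorem 5 (size separation)

*(i)* The matrix $2P-I$ is the upward walk with an absorbing root. As observed by Anonymous (2027), depth therefore equals
$$d=\sum_{k<H}(2P-I)^k(\mathbf 1-e_{\rm root}).$$
This is an anchored filter with one anchor and integer coefficients bounded by $3^H$. Implement it by the construction in Theorem 2(B), with no doubling or rounding of coefficients. The coefficients take $O(H^2)$ bits and the trapezoid takes $O(\log n)$.

*(ii)* The $m$ forks are disjoint. On one of them, let $\phi$ equal $2$ at $x$, $1$ at $x'$, $-1$ at the four bottom leaves and $-2$ at the leaf beside $x$. Let $\phi$ vanish at every other node of the tree. At every node,
$$\sum_{u\sim v}\phi(u)=\tfrac12(\deg v-1)\,\phi(v),$$
which says that $P_{\rm sym}\phi=\phi/2$. By reversibility, $c=\frac12(\deg+1)\phi$ satisfies $c^\top P_{\rm sym}=c^\top/2$.

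The nonzero entries of $c$ are $3,3,-1,-1,-1,-1,-2$. They lie at depths $1,2,4,4,4,4,1$ below the root of the fork. Hence
$$\sum_vc_v=0,\qquad\sum_v|c_v|=12,\qquad c^\top d=-9 .$$

For a fixed Krylov network, $c^\top Y=\sum_vc_v\bar g(X_v)$ with $\bar g=\sum_k2^{-k}g_k$. Cyclically permuting the seven features involved gives seven identically distributed variables whose sum is zero. So $\Pr[c^\top Y\ge0]\ge1/7$. On that event $c^\top(Y-d)\ge9$, and some node of the fork has $|Y_v-d(v)|\ge3/4$.

These events are independent across forks. By the Chernoff bound, fewer than $m/14$ of them occur with probability at most $e^{-m/56}$. A union bound over $e^{m/100}$ networks leaves failure probability at most $e^{-m/200}$. □
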